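# Sharp Guarantees for Leading Impulse Response Recovery via the Weighted Elastic Net

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the weighted Elastic Net estimate of the first $q$ impulse response coefficients of a linear system from $N$ noisy samples, and ask how likely it is to vanish after a given lag $n$. Calafiore, Novara and Taragna proved that this probability tends to one when $n$ and $q$ are fixed and the penalty is a suitable multiple of $\sqrt N$. Under the same moment conditions, we bound the failure probability for all $N$, $n$ and $q$, and prove a lower bound with the same dependence on the penalty and the weights. The two bounds single out weights growing as the fourth root of the lag. When all signals have $r\ge4$ moments, we determine the recovery probability itself up to a vanishing error. This holds uniformly over all penalties and weights, for $n\le\sqrt N/\log^2N$ and $q\le N^{r/2-1}$, and the exponent $r/2-1$ is best possible. The critical penalty follows, with its exact constant.

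## 1 Introduction

Regularization is a standard alternative to classical order selection in the identification of linear time-invariant (LTI) systems (Pillonetto et al., 2014). The available guarantees are broadly of two kinds. The first kind bounds the estimation error. Examples are Djehiche et al. (2021) for least squares estimates of finite impulse response (FIR) models, and Fattahi (2020) for $\ell_1$-regularized estimates with Gaussian input and sub-Gaussian noise. Such bounds do not locate the zeros of the estimate.

The second kind concerns the support. Knight and Fu (2000) found the limit law of the Lasso in fixed dimension. Wainwright (2009) obtained sharp support recovery thresholds for independent Gaussian rows, and Jia and Yu (2010) studied the same problem for the Elastic Net of Zou and Hastie (2005). Nardi and Rinaldo (2011) gave sufficient conditions for autoregressions of growing order. These support results concern exactly sparse parameters. An impulse response typically has no zero coefficient, and its regression matrix is Toeplitz.

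The closest earlier work is Calafiore, Novara and Taragna (2016), cited below as CNT. They assume $|h(i)|\le L\rho^{i-1}$, an i.i.d. input with four moments, and i.i.d. noises with two moments. In the notation of Section 3, their main theorem fixes $n$, $q$, the weights and $\mu>1$, and takes

$$\gamma=2\mu w_n^{-1}L\rho^n\nu\kappa\sqrt N.\tag{1}$$

It states that the estimate vanishes after lag $n$ with probability at least $1-\beta$, once $N$ exceeds an unspecified $N_\beta$. The choice of the weights is left open. We know of no later sharpening of this theorem.

Here the theorem is strengthened in two ways, for the same estimator. First, under the moment conditions of CNT, Theorems 1 and 2 give upper and lower bounds on the failure probability at finite $N$. For the penalty (1), the term that governs $N_\beta$ in both bounds is of order

$$\beta^{-1}\rho^{-2n}\max_{n<j\le q}\sqrt{j-n}\,(w_n/w_j)^2 .$$

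Second, if the noises also have four moments, Theorem 3 replaces the sufficient condition by an asymptotically exact formula for the recovery probability. Both $n$ and $q$ may grow, and exponential stability is not required.

Several ideas in the proofs are borrowed. The optimality certificate is the primal-dual witness of Wainwright (2009). The smoothing and interpolation follow Chernozhukov et al. (2017); see Koike (2019) for multilinear forms. Xiao and Wu (2011) proved a limit law for the largest of $O(N^\eta)$ sample autocovariance deviations, with $\eta<1$ and more than four moments. The exponent $r/2-1$ is known to be critical for sums of independent vectors (Zhang and Wu, 2017; Kock and Preinerstorfer, 2023).

Section 2 collects the probabilistic tools, and Section 3 describes the experiment and the criterion. Section 4 states the results, Section 5 turns them into tuning rules, and Section 6 gives two examples. The proofs are deferred to the Appendix.

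## 2 Notation and preliminaries

### 2.1 Notation

For a vector, $\|x\|_p$ is the $\ell_p$ norm. For a matrix, $\|X\|$ is the spectral norm, $X_{\uparrow n}$ consists of the first $n$ columns, and $X_{\sharp n}$ is the leading $n\times n$ block. For a random variable, $\|X\|_{L^p}=(\mathbb E|X|^p)^{1/p}$. The standard normal distribution function is $\Phi$, and a *rectangle* is a product of intervals.

Unless stated otherwise, $C$ and $c$ are positive absolute constants, and $C_m\ge1$ depends only on an upper bound for $m$. Their values may change within a proof.

### 2.2 Inequalities for sums and quadratic forms

Let $X_t$ be independent centered random variables. We use the following known facts.

**(P1)** Martingale differences satisfy $\|\sum d_t\|_{L^4}^2\le3\sum\|d_t\|_{L^4}^2$ (Rio, 2009). If $\mathbb EX_t^4\le m$, applying this once and twice gives

$$\Big\|\sum_ta_tX_t\Big\|_{L^4}^2\le3\sqrt m\sum_ta_t^2,\qquad\Big\|\sum_{s\ne t}a_{st}X_sX_t\Big\|_{L^4}^2\le18m\sum_{s\ne t}a_{st}^2 .$$

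**(P2)** If $(X'_t)$ is an independent copy of $(X_t)$ and the $a_{st}$ are vectors, then (de la Peña and Montgomery-Smith, 1995)

$$\mathbb P\Big\{\Big\|\sum_{s\ne t}a_{st}X_sX_t\Big\|_2>x\Big\}\le C\,\mathbb P\Big\{C\Big\|\sum_{s\ne t}a_{st}X'_sX_t\Big\|_2\ge x\Big\}.$$

Both (P1) and (P2) extend to $L^2$-convergent series by passing to the limit.

**(P3)** Let $V=\sum\mathbb EX_t^2$. The following are in Boucheron et al. (2013).

- *Bernstein.* If $|X_t|\le B$, then $\mathbb P\{|\sum X_t|>\sqrt{2Vx}+Bx\}\le2e^{-x}$.
- *Rosenthal.* For $r\ge2$, $\mathbb E|\sum X_t|^r\le C(r)\,(V^{r/2}+\sum\mathbb E|X_t|^r)$.
- *McDiarmid.* If changing $X_t$ changes $f(X)$ by at most $c_t$, then $\mathbb P\{|f-\mathbb Ef|>x\}\le2\exp(-2x^2/\sum c_t^2)$.

We also apply the first two to sums whose $k$-th term is a function of $X_k$ and $X_{k-d}$, with $d\ne0$. Such a sum splits into two sums of independent terms, according to the parity of $\lfloor k/|d|\rfloor$.

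**(P4)** Let $g,g'$ be centered Gaussian vectors with $\operatorname{cov}g\succeq\operatorname{cov}g'$. Then $\mathbb P\{g+a\in R\}\le\mathbb P\{g'\in R\}$ for every vector $a$ and every symmetric convex set $R$ (Anderson, 1955).

### 2.3 Gaussian measure of moving rectangles

**Lemma 1.** *Let $\xi_1,\dots,\xi_d$ be independent standard normal variables, and let $p\ge2$. The function*

$$F(l,l')=\mathbb P\{l_j\le\xi_j\le l'_j\ \text{for all }j\}$$

*is $C\sqrt p$-Lipschitz on $\mathbb R^{2d}$ for the $\ell_p$ norm.*

The proof is in Appendix A.1. For $p$ of order $\log d$, this is the product case of Nazarov's inequality (see Chernozhukov et al., 2017). Related bounds for faces that move by different amounts appear in arXiv:2612.24214.

## 3 Problem setup

### 3.1 A linear measurement model

We use the model of CNT. The nominal input $u$ is perturbed by $\delta_u$, and the output is measured with an error $\delta_y$:

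$$y(k)=\sum_{i\ge1}h(i)\,[u(k+1-i)+\delta_u(k+1-i)]+\delta_y(k),\qquad k=1,\dots,N.$$

Let $u_i,\delta_i\in\mathbb R^N$ have $k$-th entries $u(k+1-i)$ and $\delta_u(k+1-i)$, and let $U=[u_1\cdots u_q]$. We set $h(i)=0$ for $i\le0$.

The variances of $u,\delta_u,\delta_y$ are $\nu^2>0$, $\sigma_u^2\ge0$ and $\sigma_y^2>0$. We write

$$\kappa=\frac{\nu}{\sqrt{\nu^2+\sigma_u^2}},\qquad m=\frac{\mathbb Eu(k)^4}{\nu^4},\qquad\bar\sigma^2=\sigma_y^2+(\nu^2+\sigma_u^2)\|h\|_2^2 .$$

Under Assumption 1 below, $\bar\sigma^2$ is the variance of $y(k)$.

### 3.2 The Elastic Net criterion

For $\gamma>0$ and weights $0<w_1\le\dots\le w_q=1$, the criterion of CNT is

$$J_1(x)=\frac1\gamma\|y-Ux\|_2^2+\frac{N\sigma_u^2}\gamma\|x\|_2^2+\sum_{j=1}^qw_j\sqrt{\|u_j\|_2^2+N\sigma_u^2}\;|x_j| .$$

If $\sigma_u=0$ and $u_j=0$, then $x_j$ does not enter $J_1$. Such a coefficient is set to zero and its lag is disregarded. For $1\le n<q$, the event of interest is

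$$\mathcal E_n=\{\text{every minimizer of }J_1\text{ is supported in }\{1,\dots,n\}\}.$$

The penalty acts on lag $j$ as a soft threshold at the level

$$\tau_j=\frac{\gamma w_j}{2\nu\kappa\sqrt N}.$$

Accordingly, let $x^\circ_i=\kappa^2\operatorname{sgn}(h(i))(|h(i)|-\tau_i)_+$ for $i\le n$, and $x^\circ_i=0$ otherwise. The bias of this model and the variance of its residual are

$$b=h-x^\circ,\qquad\sigma^2=\sigma_y^2+\sigma_u^2\|h\|_2^2+\nu^2\|b\|_2^2 .$$

Note that $|b(i)|\le|h(i)|$, so that $\sigma_y\le\sigma\le\bar\sigma$.

## 4 Leading response recovery

We first reduce $\mathcal E_n$ to inequalities on residual correlations, and bound the terms in these inequalities. We then state the finite-sample results, followed by the exact asymptotics.

### 4.1 Preliminary results, assumptions and definitions

**Assumption 1 (signals).** The sequences $u,\delta_u,\delta_y$ are mutually independent, and each is i.i.d. and centered. Their variances, $m$ and $\|h\|_2$ are finite.

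CNT call the three sequences uncorrelated. Their proof factorizes mixed fourth moments, and we make the independence explicit.

**Assumption 2 (exponential stability).** $|h(i)|\le L\rho^{i-1}$ for some $L>0$ and $\rho\in(0,1)$.

**Assumption 3 (higher moments).** For some $r\ge4$, all three sequences have finite $r$-th moments. Moreover, $\sum_{i\ge1}|h(i)|\log^2i<\infty$.

**Definition 1.** Under Assumption 2, the *leading order* $n_l(N)$ is the largest integer $i$ with $L\rho^{i-1}\ge\sigma_y/(\nu\sqrt N)$.

This is the definition of CNT without the cap at $q$. It gives $n_l(N)\asymp\log N$.

Let $e^\circ=y-Ux^\circ$, and define

$$G_{ij}=\frac{u_i^\top u_j}{N\nu^2},\qquad D_j=G_{jj}-1,\qquad s_j=\sqrt{1+\kappa^2D_j},\qquad Z_j=\frac{u_j^\top(e^\circ-b(j)u_j)}{N\nu^2},$$

$$\Gamma_j=\Big(\sum_{i\le n}G_{ij}^2\Big)^{1/2},\qquad z=\Big(\sum_{i\le n}\big(|Z_i|+|b(i)D_i|\big)^2\Big)^{1/2}.$$

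Let $\hat x$ minimize $J_1$ among the vectors supported in $\{1,\dots,n\}$, and put $c_j=u_j^\top(y-U\hat x)/(N\nu^2)$. From now on, a maximum over $j$ runs over $n<j\le q$.

**Lemma 2.** *Suppose that $\|G_{\sharp n}-I\|\le1/2$. Then $\|\hat x-x^\circ\|_2\le2z$, and*

$$|c_j-h(j)(1+D_j)-Z_j|\le2\Gamma_jz\qquad\text{for }j>n.\tag{2}$$

*Moreover, $\mathcal E_n$ occurs if $|c_j|<\tau_js_j$ for all $j>n$. It fails if $|c_j|>\tau_js_j$ for some $j>n$.*

**Lemma 3.** *Under Assumption 1,*

$$\mathbb E\max_j\frac{Z_j^2}{\sqrt{j-n}}\le\frac{C_m\sigma^2}{\nu^2N},\qquad\mathbb E\max_j\frac{\Gamma_j^2}{\sqrt{j-n}}\le\frac{C_mn}N,$$

$$\mathbb Ez^2\le\frac{6mn\sigma^2}{\nu^2N},\qquad\mathbb P\{\|G_{\sharp n}-I\|>1/2\}\le\frac{4mn^2}N.$$

These lemmas are proved in Appendices A.2 and A.3. They also control accuracy. If $\mathcal E_n$ occurs and $\|G_{\sharp n}-I\|\le1/2$, the estimate equals $\hat x$ and lies within $2z=O_P(\sqrt{n/N})$ of $x^\circ$.

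### 4.2 Main results

**Theorem 1 (finite-sample bound).** *Let Assumption 1 hold. Take any $N$, $n<q$, $\gamma$ and weights such that $\tau_j>|h(j)|$ for $n<j\le q$. Then*

$$\mathbb P(\mathcal E_n^c)\le\frac{C_m}N\left(n^2+\frac{\sigma^2}{\nu^2}\max_j\frac{\sqrt{j-n}}{(\tau_j-|h(j)|)^2}\right).\tag{3}$$

The proof is in Appendix A.4. No relation between $q$ and $N$ is required. The next result shows that the second term in (3) has the right form.

**Theorem 2 (lower bound).** *There is an absolute constant $c>0$ with the following property. Fix any $h\in\ell_2$, the three variances, $\gamma$, the weights, and $N,n,q$ with $n^2\le cN$ and $n<q\le N^2$. Then there are signal laws with these variances, satisfying Assumption 1 with $m\le2$, for which*

$$\mathbb P(\mathcal E_n^c)\ge c\min\left\{1,\ \frac{\sigma_y^2}{\nu^2N}\max_j\frac{\sqrt{j-n}}{\tau_j^2}\right\}.\tag{4}$$

The proof is in Appendix A.5. Suppose that $|h(j)|\le\tau_j/\mu$ for $j>n$, with $\mu>1$, as happens under (1). Then the maxima in (3) and (4) differ by at most the factor $\mu^2/(\mu-1)^2$. This makes the theorem of CNT quantitative in both directions.

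In the next two corollaries, $C_m$ and $c$ are the constants of Theorems 1 and 2.

**Corollary 1 (sample size).** *Let Assumptions 1 and 2 hold, and let $\gamma$ be given by (1) with $\mu>1$. Put $\omega=\max_j\sqrt{j-n}\,(w_n/w_j)^2$. Then $\mathbb P(\mathcal E_n)\ge1-\beta$ whenever*

$$N\ge\frac{C_m}\beta\left(n^2+\frac{\bar\sigma^2\omega}{(\mu-1)^2\nu^2L^2\rho^{2n}}\right).$$

*Conversely, $\mathbb P(\mathcal E_n)<1-\beta$ for some laws with $m\le2$, if $\beta<c$ and*

$$\max\{\sqrt q,\ n^2/c\}\le N<\frac{c\,\sigma_y^2\omega}{\beta\mu^2\nu^2L^2\rho^{2n}}.$$

Unit weights give $\omega=\sqrt{q-n}$. The weights $w_j=(j/q)^{1/4}$ give $\omega\le\sqrt n$, and hence a sample size that does not depend on $q$.

**Corollary 2 (leading support recovery).** *Let Assumptions 1 and 2 hold, let $\beta\in(0,1)$, and choose*

$$\gamma w_j=4\kappa\bar\sigma\sqrt{2C_m/\beta}\;j^{1/4}.\tag{5}$$

*If $n=n_l(N)\ge1$ and $N\ge2C_mn^2/\beta$, then $\mathbb P(\mathcal E_n)\ge1-\beta$ for every $q>n$.*

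Both corollaries are proved in Appendix A.6. The growth in (5) cannot be reduced. In the range of Theorem 2, a failure probability of at most $\beta<c$ for all laws with $m\le2$ forces

$$\gamma w_j\ge2\kappa\sigma_y\sqrt{c/\beta}\,(j-n)^{1/4}\qquad\text{for }n<j\le q.$$

We now turn from the worst case to fixed laws. Let $\xi_d,\xi'_d,\xi''_d$, for $d\in\mathbb Z$, be independent standard normal variables, and set

$$g_j=\sigma_y\xi_j+\sigma_u\sum_ih(i)\xi'_{j-i}+\nu\sum_{i\ne j}b(i)\xi''_{|j-i|}+\nu\sqrt{m-1}\Big(1-\frac{\kappa^2}2\Big)h(j)\xi''_0 .\tag{6}$$

The four terms come from the output noise, the input perturbation, the bias, and the fluctuation of the input energy.

**Theorem 3 (exact recovery probability).** *Fix $h$ and the three laws, and let Assumptions 1 and 3 hold. As $N\to\infty$,*

$$\mathbb P(\mathcal E_n)=\mathbb P\Big\{\big|\nu\sqrt N\,h(j)+g_j\big|\le\frac{\gamma w_j}{2\kappa}\ \text{ for }n<j\le q\Big\}+o(1),\tag{7}$$

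*uniformly over all $\gamma>0$, all weights, $1\le n\le\sqrt N/\log^2N$ and $n<q\le N^{r/2-1}$.*

The proof is in Appendix A.7. Four moments already cover every $q\le N$. To read off thresholds from (7), put

$$\sigma_*^2=\sigma_y^2+\big[\sigma_u^2+\nu^2(1-\kappa^2)^2\big]\|h\|_2^2 .$$

**Corollary 3 (critical penalty and weights).** *Let Assumptions 1–3 hold, and fix $\mu>0$. Let $n\to\infty$ and $q-n\to\infty$ within the range of Theorem 3.*

*(a) Take unit weights and*

$$\gamma=2\mu\kappa\max\Big\{\nu L\rho^n\sqrt N,\ \sigma_*\sqrt{2\log(q-n)}\Big\}.\tag{8}$$

*If $\mu>1$, then $\mathbb P(\mathcal E_n)\to1$. If $\mu<1$ and $|h(n+1)|=L\rho^n$, then $\mathbb P(\mathcal E_n)\to0$.*

*(b) If $\mu>1$, $n\ge n_l(N)$ and*

$$\gamma w_j=2\mu\kappa\sigma_*\sqrt{2\log(j+1)},\tag{9}$$

*then $\mathbb P(\mathcal E_n)\to1$.*

*(c) Take any weights and $\mu<1$. If $\gamma w_{n+p}\le2\mu\kappa\sigma_*\sqrt{2\log p}$ for some $p\le q-n$ with $p\to\infty$, then $\mathbb P(\mathcal E_n)\to0$.*

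The proof is in Appendix A.8. The first term in (8) is the penalty (1). The second is a noise floor, which an analysis with fixed $n$ and $q$ does not detect. Part (c) with $p=n$ shows that the constant in (9) is exact when $q\ge2n$.

## 5 Identification procedure

Suppose that $\nu$, $\sigma_u$, $m$ and the output variance $\bar\sigma^2$ are known. The results suggest the following procedure, which uses none of $n$, $L$ and $\rho$.

1. Choose a generous length $q$, for instance $q=N$.
2. If only the variances of the noises can be trusted, set the products $\gamma w_j$ by (5).
3. If the noises have four moments and an asymptotic guarantee suffices, use (9) instead. One may replace $\sigma_*$ by $\bar\sigma\ge\sigma_*$, since this only increases $\mu$.
4. Minimize $J_1$.

With (9), the thresholds on the leading lags $j\le n_l(N)$ are $O(\sqrt{\log\log N/N})$. With unit weights and $q=N$, Corollary 3(c) requires thresholds of order at least $\sqrt{\log N/N}$. Increasing weights therefore remove the tail with less thresholding of the leading response.

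## 6 Examples

### 6.1 A constant penalty

Since $\operatorname{cov}g\succeq\sigma_y^2I$, Theorem 3 and (P4) give

$$\mathbb P(\mathcal E_n)\le\prod_{n<j\le q}\Big[2\Phi\Big(\frac{\gamma w_j}{2\kappa\sigma_y}\Big)-1\Big]+o(1).$$

For bounded $\gamma$ the product stays away from one, even for an FIR system of order $n<q$. The FIR recovery corollary in the arXiv version of CNT, which allows every fixed $\gamma>0$, therefore needs a correction. For such a system, with $q$ and the weights fixed, the condition $\gamma\to\infty$ is sufficient by (3), and it is necessary under Assumption 3.

The same product shows that a constant $\gamma$ gives $\mathbb P(\mathcal E_{n_l(N)})\to0$ if $q-n_l(N)\to\infty$ within the range of Theorem 3.

### 6.2 Heavy-tailed signals

Take $h=0$, $\sigma_u=0$, $n=1$, unit weights, $\gamma=\log N$ and $q=\lfloor N^\theta\rfloor$. Let $u$ and $\delta_y$ be symmetric with unit variance, and let

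$$\mathbb P\{|u|>x\}\asymp x^{-a},\qquad\mathbb P\{|\delta_y|>x\}\asymp x^{-a'}\qquad(x\to\infty).$$

Assume that $a>4$, $a'>2$, $1\le\theta<a/2$ and $\theta/a+1/a'>1/2$. The Gaussian probability in (7) tends to one. We show that $\limsup\mathbb P(\mathcal E_1)\le1/2$.

Let $k\in\{1,\dots,N\}$ maximize $|\delta_y(k)|$, and let $j\in\{2,\dots,q\}$ maximize $|u(k+1-j)|$. Each of the following holds with probability tending to one.

- The product of these two maxima exceeds $N^{1/2+\epsilon}$, for some fixed $\epsilon>0$.
- All entries of $U$ are at most $\sqrt N$ in modulus, and then Bernstein's inequality gives $\max_{i\le q}\|u_i\|_2^2=O(N\log N)$.
- $\hat x=0$, because $u_1^\top y/\|u_1\|_2=O_P(1)$.

Reversing the sign of $\delta_y(k)$ preserves the joint law and the pair $(k,j)$. For one of the two signs, $|u_j^\top y|$ is at least the product above. Hence $|u_j^\top y|>\gamma\|u_j\|_2/2$ with probability at least $1/2-o(1)$. The claim follows from Lemmas 2 and 3.

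Two choices of parameters show the limits of Theorem 3.

- For $r/2-1<\theta<r/2$, take $a=a'$ slightly above $r$. Thus the exponent $r/2-1$ cannot be increased.
- For $\theta=1$, take any $a'\in(2,4)$ and $a$ slightly above $4$. Thus no noise moment of order below four suffices for $q=N$.

## 7 Conclusions

We have bounded the worst-case failure probability of leading response recovery from both sides, and computed the recovery probability asymptotically when the signals have at least four moments. The appropriate weights grow as $j^{1/4}$ in the first setting and as $\sqrt{\log j}$ in the second.

We do not claim that the term $n^2$ in (3), or the restriction on $n$ in Theorem 3, is optimal. The constant $C_m$ has not been evaluated numerically. Leading orders larger than $\sqrt N$, which matter for very lightly damped systems, remain to be treated.

## A Appendix

Dividing all signals and $\gamma$ by $\nu$ does not change the minimizers. We therefore take $\nu=1$, so that $\kappa^{-2}=1+\sigma_u^2$.

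### A.1 Proof of Lemma 1

The function $F$ is continuous, and it vanishes outside the open convex set where all $l_j<l'_j$. It suffices to bound its gradient on that set.

Put $\pi_j=\Phi(l_j)$, $\pi'_j=\Phi(-l'_j)$ and $\Lambda=\sum_j(\pi_j+\pi'_j)$. Then $F=\prod_j(1-\pi_j-\pi'_j)$.

For $x\le0$ we have $\Phi'(x)\le(1+|x|)\Phi(x)$ and $\Phi(x)\le e^{-x^2/2}$. For $x>0$ we have $\Phi(x)\ge1/2$. Hence, for every real $x$,

$$\Phi'(x)\le C\Phi(x)\sqrt{\log(e/\Phi(x))}\le C\sqrt p\,\Phi(x)^{1-1/p}.$$

The product of all factors of $F$ but one is at most $e^{1-\Lambda}$. So $|\partial F/\partial l_j|\le C\sqrt p\,\pi_j^{1-1/p}e^{-\Lambda}$, and likewise for $l'_j$. The $\ell_{p/(p-1)}$ norm of the gradient is thus at most $C\sqrt p\,\Lambda^{1-1/p}e^{-\Lambda}\le C\sqrt p$. ∎

### A.2 Proof of Lemma 2

Multiplying $J_1$ by $\gamma/(2N)$ gives

$$J(x)=\frac1{2N}\|y-Ux\|_2^2+\frac{\sigma_u^2}2\|x\|_2^2+\sum_j\tau_js_j|x_j| .$$

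The number $s_j^2$ lies between $1$ and $G_{jj}$. Moreover,

$$s_j-1=\theta_jD_j,\qquad\theta_j=\kappa^2/(1+s_j)\in[0,1].\tag{10}$$

For $i\le n$, let $v_i=\operatorname{sgn}(h(i))\min\{|h(i)|,\tau_i\}$. This is a subgradient of $\tau_i|\cdot|$ at $x_i^\circ$, and $b(i)=v_i+\sigma_u^2x_i^\circ$. The restriction of $J$ to the first $n$ coordinates therefore has at $x^\circ$ the subgradient

$$\zeta_i=-Z_i-b(i)(1+D_i)+\sigma_u^2x_i^\circ+s_iv_i=-Z_i-(b(i)-\theta_iv_i)D_i .$$

Since $v_i$ lies between $0$ and $b(i)$, we get $\|\zeta\|_2\le z$. The restriction is $\frac12$-strongly convex, so $\|\hat x-x^\circ\|_2\le2z$.

For $j>n$ we have $b(j)=h(j)$, and thus

$$c_j=h(j)(1+D_j)+Z_j-\sum_{i\le n}G_{ij}(\hat x_i-x_i^\circ).$$

The Cauchy–Schwarz inequality gives (2).

By convexity and the optimality of $\hat x$ in the first $n$ coordinates,

$$J(x)\ge J(\hat x)+\sum_{j>n}(\tau_js_j-|c_j|)\,|x_j|\qquad\text{for all }x.$$

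This proves the sufficient condition. If $|c_j|>\tau_js_j$ for some $j>n$, a small change of the $j$-th coordinate of $\hat x$ decreases $J$. Then no minimizer is supported in $\{1,\dots,n\}$. Minimizers exist by coercivity, so $\mathcal E_n$ fails. ∎

### A.3 Proof of Lemma 3

We begin with a maximal inequality. Suppose that $\mathbb P\{|V_j|>x\}\le C\,\mathbb P\{V\ge x\}$ for all $j>n$ and $x>0$, with a single variable $V\ge0$. Then

$$\mathbb P\Big\{\max_j\frac{V_j^2}{\sqrt{j-n}}>x\Big\}\le C\sum_{p\ge1}\mathbb P\{V^4\ge px^2\}\le\frac{C\,\mathbb EV^4}{x^2}.$$

Integrating the minimum of this bound and $1$ gives

$$\mathbb E\max_j\frac{V_j^2}{\sqrt{j-n}}\le C\|V\|_{L^4}^2.\tag{11}$$

Put $f=\delta_y+\sum_ih(i)\delta_i$ and $\bar u=\sum_ib(i)u_i$. Then $Z_j=Z'_j+Z''_j$, where

$$Z'_j=u_j^\top f/N,\qquad Z''_j=u_j^\top(\bar u-b(j)u_j)/N .$$

*The term $Z'_j$.* Given $f$, these variables have a common law. By (P1), its squared $L^4$ norm is at most $3\sqrt m\,\|f\|_2^2/N^2$. Apply (11) conditionally on $f$, and use $\mathbb E\|f\|_2^2\le N\sigma^2$. This gives the required bound for $Z'_j$, using only two moments of the noises.

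*The term $Z''_j$.* This is a quadratic form in $u$ with no diagonal terms. Let $u'$ be an independent copy of $u$. The decoupled form in (P2) is at most

$$|{u'_j}^{\top}\bar u|/N+\|b\|_2\,|{u'_j}^{\top}u_j|/N$$

in modulus. Each of these two terms has a law that does not depend on $j$. By (P1), each has squared $L^4$ norm at most $C_m\|b\|_2^2/N$. Thus (11) applies, with $V$ a constant multiple of their sum at $j=1$. This proves the first bound of the lemma.

*The term $\Gamma_j$.* For $j>n$, the vector $U_{\uparrow n}^\top u_j/N$ is also a quadratic form with no diagonal terms. Its decoupled version $U_{\uparrow n}^\top u'_j/N$ has a law that does not depend on $j$, and

$$\big\|\,\|U_{\uparrow n}^\top u'_j/N\|_2\big\|_{L^4}^2\le\sum_{i\le n}\|u_i^\top u'_j/N\|_{L^4}^2\le C_mn/N .$$

Now (P2) and (11) give the second bound.

*The remaining bounds.* Each unordered pair of input samples occurs at most twice in $Z''_i$, and $Z'_i$ and $Z''_i$ are uncorrelated. Hence $\mathbb EZ_i^2\le2\sigma^2/N$. Also $\mathbb ED_i^2=(m-1)/N$, and $\mathbb EG_{ij}^2=1/N$ for $i\ne j$.

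It follows that $\mathbb Ez^2\le(4n+2m)\sigma^2/N\le6mn\sigma^2/N$. The expected squared Frobenius norm of $G_{\sharp n}-I$ is at most $mn^2/N$, and Markov's inequality gives the last bound. ∎

### A.4 Proof of Theorem 1

Let $t_j=\tau_j-|h(j)|$, and let $\Theta$ be the maximum in (3). Then $t_j\ge(j-n)^{1/4}\Theta^{-1/2}$. Let $\Omega$ be the event

$$\|G_{\sharp n}-I\|\le\tfrac12,\qquad z\le\sigma/\sqrt n,\qquad G_{jj}\ge\tfrac12\ \text{ for }n<j\le n+N^2 .$$

For $\lambda\ge0$ we have $\mathbb Ee^{-\lambda u(k)^2}\le\exp(-\lambda+m\lambda^2/2)$. Chernoff's bound with $\lambda=1/(2m)$ gives $\mathbb P\{G_{jj}<1/2\}\le e^{-N/(8m)}$. With Lemma 3, this yields

$$\mathbb P(\Omega^c)\le10mn^2/N+N^2e^{-N/(8m)}\le C_mn^2/N .$$

Define

$$M=\max_j\frac{|Z_j|+|h(j)D_j|+2\sigma\Gamma_j/\sqrt n}{(j-n)^{1/4}}+\frac{\|e^\circ\|_2/\sqrt N+3\sigma}{\sqrt N}.$$

We have $\mathbb E\sum_{j>n}h(j)^2D_j^2\le m\sigma^2/N$ and $\mathbb E\|e^\circ\|_2^2=N\sigma^2$. Lemma 3 then gives $\mathbb EM^2\le C_m\sigma^2/N$, and so

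$$\mathbb P\{2\Theta M^2\ge1\}\le C_m\sigma^2\Theta/N .$$

Suppose that $\Omega$ occurs and $2\Theta M^2<1$. Then $(j-n)^{1/4}M<t_j/\sqrt2$ for $n<j\le q$. There are two cases.

If $G_{jj}\ge1/2$, then $s_j\ge1/\sqrt2$. By (10), $|1+D_j-s_j|\le|D_j|$. Hence (2) gives

$$|c_j-h(j)s_j|\le(j-n)^{1/4}M<t_js_j .$$

If $G_{jj}<1/2$, then $j-n>N^2$ and $G_{jj}\le s_j^2$. Also $\|U(\hat x-x^\circ)\|_2\le\sqrt{3N/2}\cdot2z\le3\sigma\sqrt N$. By the Cauchy–Schwarz inequality,

$$|c_j|\le s_j\big(\|e^\circ\|_2/\sqrt N+3\sigma\big)\le s_j\sqrt N\,M<t_js_j .$$

In both cases $|c_j|<\tau_js_j$, so $\mathcal E_n$ occurs by Lemma 2. ∎

### A.5 Proof of Theorem 2

Let $n+p$ attain the maximum in (4), and put $\tau=\tau_{n+p}$. Then $p\le N^2$, and $\tau_j\le\tau$ for $j\le n+p$.

*The laws.* Let $u(k)$ be symmetric. With probability $1/p$ it is a *peak*, of modulus $ap^{1/4}$, and otherwise it has modulus $a$. Unit variance requires $a^{-2}=1-p^{-1}+p^{-1/2}\in[1,5/4]$. Thus $a>0.89$ and $m=a^4(2-1/p)\le2$.

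Let $\delta_y(k)$ be symmetric, of modulus $B$ with probability $\pi/N$, and zero otherwise. Here

$$B=\max\{\sigma_y\sqrt N,\ 8N\tau p^{-1/4}\},\qquad\pi=\frac{N\sigma_y^2}{B^2}=\min\Big\{1,\ \frac{\sigma_y^2\sqrt p}{64N\tau^2}\Big\}.$$

Its variance is $\sigma_y^2$. Let $\delta_u$ have any centered law with variance $\sigma_u^2$.

*A noise spike meets a peak.* Exactly one of $\delta_y(1),\dots,\delta_y(N)$ is nonzero with probability $\pi(1-\pi/N)^{N-1}\ge\pi/3$. Condition on this event and on the position $k$ of the spike.

With probability at least $1-1/e$, some $u(k+1-j)$ with $n<j\le n+p$ is a peak. Let $j$ be the first such lag. Given $j$, every other input sample is either known not to be a peak or has its original law. Hence

$$\mathbb E[G_{jj}\mid j]\le1+\sqrt p/N\le2 .$$

So $j$ exists and $s_j\le3$ with probability at least $\frac79(1-1/e)>0.49$.

Let $v$ be the $k$-th row of $U_{\uparrow n}$. If $c$ is small, Lemma 3 and Markov's inequality show that, with probability at least $0.9$,

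$$\|G_{\sharp n}-I\|\le\tfrac12,\qquad\max_{n<i\le n+p}\Gamma_i\le Cp^{1/4}\sqrt{n/N},\qquad\|v\|_2\le C\sqrt n .$$

All these properties of $u$ hold together with probability at least $1/3$.

*Reversing the spike.* Fix such a $u$, fix $\delta_u$, and reverse the sign of $\delta_y(k)$. The linear term of the restricted cost $J$ changes by a vector of norm $2B\|v\|_2/N$. By strong convexity, $\hat x$ moves by at most $4B\|v\|_2/N$. Therefore $c_j$ changes by at least

$$\frac{2B}N\big(ap^{1/4}-2\Gamma_j\|v\|_2\big)\ge\frac{2Bp^{1/4}}N\big(a-2C^2\sqrt c\big)\ge8\tau,$$

provided $c$ is small enough.

For one of the two equally likely signs, $|c_j|\ge4\tau>\tau_js_j$, and $\mathcal E_n$ fails by Lemma 2. Thus $\mathbb P(\mathcal E_n^c)\ge\pi/18$, which gives (4). ∎

### A.6 Proofs of Corollaries 1 and 2

Under (1), $\tau_j=\mu L\rho^nw_j/w_n$. For $j>n$ we have $|h(j)|\le L\rho^n$ and $w_j\ge w_n$. Hence $\tau_j-|h(j)|\ge(\mu-1)L\rho^nw_j/w_n$. Substitution in (3) and (4) proves Corollary 1.

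Under (5), $\tau_j=2\bar\sigma\sqrt{2C_m/(\beta N)}\,j^{1/4}$. For $j>n_l(N)$ we have $|h(j)|<\sigma_y/\sqrt N\le\tau_j/2$. The maximum in (3) is then at most $\beta N/(2C_m\bar\sigma^2)$. Each of the two terms in (3) is thus at most $\beta/2$, which proves Corollary 2. ∎

### A.7 Proof of Theorem 3

It suffices to prove (7) along an arbitrary sequence of admissible choices of $n,q,\gamma$ and weights. In this proof, constants may depend on $r$, $h$ and the laws, but not on these choices.

Put $\ell=\log N$, $Q=N^{r/2-1}\ge N$ and $\alpha=1-\kappa^2/2$. Let $\eta_1=u$, $\eta_2=\delta_u/\sigma_u$ and $\eta_3=\delta_y/\sigma_y$. If $\sigma_u=0$, let $\eta_2$ be an independent sequence of random signs.

#### A.7.1 Preliminaries

**Lemma 4.** *Let $1\le M\le N$. Consider a family of sums $N^{-1/2}\sum_{k\in\mathcal J}\eta_a(k)u(k-d)$, where each $\mathcal J$ is an interval, and $d\ne0$ if $a=1$. Suppose that all times $k$ lie in a fixed set of size at most $2M$, and all times $k-d$ lie in a fixed set of size at most $5Q$. Then the expected largest modulus in the family is at most $C\ell(M/N)^{1/r}$.*

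*Proof.* Put $B=(MQ)^{1/r}=\sqrt N(M/N)^{1/r}\ge\sqrt M$, and let $\lambda\ge1$. Replace a first factor by zero if its modulus exceeds $\lambda M^{1/r}$. Do the same for a second factor at the level $\lambda Q^{1/r}$. This changes nothing outside an event of probability $C\lambda^{-r}$.

The truncated products are bounded by $\lambda^2B$. They have second moment at most $1$, and mean of modulus at most $CB^{1-r}\le C/M$. The family has polynomially many members in $N$. Bernstein's inequality with $x=C\lambda\ell$ and a union bound therefore give

$$\mathbb P\{\text{largest modulus}>C\lambda^3\ell B/\sqrt N\}\le C\lambda^{-r}.$$

Since $r>3$, integration proves the claim. ∎

For a random vector $X=(X_j)_{n<j\le q}$, write $X\simeq g$ if $\sup_R|\mathbb P\{X\in R\}-\mathbb P\{g\in R\}|\to0$, where $R$ ranges over rectangles.

Condition on $\xi',\xi''$ in (6), and apply Lemma 1 with $p=r$ and with $p=\ell$. Moving the endpoints of $R$ by a vector $\Delta$ then changes the conditional probability of $\{g\in R\}$ by at most

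$$C\min\{\|\Delta\|_r,\ \sqrt\ell\,\|\Delta\|_\infty\}.\tag{12}$$

This gives two rules. The first follows by enlarging and shrinking $R$, and the second by conditioning on $\Delta$.

- **(R1)** If $X\simeq g$ and $\|X'-X\|_\infty=O_P(1/\ell)$, then $X'\simeq g$.
- **(R2)** If $X\simeq g$, $\Delta$ is independent of $X$, and $\|\Delta\|_r=o_P(1)$, then $X+\Delta\simeq g$.

#### A.7.2 Linearizing the residual correlations

Define an array $S$, with $O(Q)$ entries, by

$$S_{1,0}=N^{-1/2}\sum_{k=1}^N(u(k)^2-1),\qquad S_{a,d}=N^{-1/2}\sum_{k=1}^N\eta_a(k)u(k-d).$$

In the second formula $|d|\le Q$, and $d\ge1$ if $a=1$. Define a linear map $\mathcal A$ by

$$[\mathcal AS]_j=\sigma_yS_{3,j-1}+\sigma_u\sum_{i\le N}h(i)S_{2,j-i}+\sum_{i\le N,\ i\ne j}b(i)S_{1,|j-i|}+\alpha h(j)S_{1,0}.$$

Its absolute row and column sums are bounded, since $h\in\ell_1$. Hence $\mathcal A$ has bounded norm on $\ell_\infty$ and on $\ell_r$.

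Put $X_j=\sqrt N(c_j/s_j-h(j))$. We claim that

$$\|X-\mathcal AS\|_\infty=O_P(1/\ell).\tag{13}$$

Start from

$$\sqrt NZ_j=\sigma_yS_{3,j-1}+\sum_ih(i)\frac{u_j^\top\delta_i}{\sqrt N}+\sum_{i\ne j}b(i)\frac{u_j^\top u_i}{\sqrt N}.$$

For $i\le N$, the two fractions differ from $\sigma_uS_{2,j-i}$ and $S_{1,|j-i|}$ only in the range of $k$. The ranges are shifted by $i-1$ and by $\min\{i,j\}-1$, respectively. The differences involve only times $k\in[2-i,0]\cup[N+2-i,N]$, so Lemma 4 applies to them with $M=i$. For $i>N$, apply Lemma 4 with $M=N$ to the fractions themselves. This gives

$$\mathbb E\max_j\big|\sqrt NZ_j+\alpha h(j)S_{1,0}-[\mathcal AS]_j\big|\le C\ell\sum_i|h(i)|\min\{1,i/N\}^{1/r}=O(1/\ell).\tag{14}$$

For the last step, split the sum at $i=\sqrt N$ and use Assumption 3.

Lemma 4 with $M=N$ also gives $\sqrt N\max_j|Z_j|=O_P(\ell)$ and $\sqrt N\max_j\Gamma_j=O_P(\ell\sqrt n)$. By Lemma 3, the hypothesis of Lemma 2 holds with probability tending to one, and

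$$\sqrt N\max_j\Gamma_jz=O_P(\ell n/\sqrt N)=O_P(1/\ell).\tag{15}$$

With probability tending to one, all entries of $U$ are at most $Q^{1/r}$ in modulus. Truncated at this level, their squares are bounded by $N^{1-2/r}$. They have mean $1-O(N^{-2/r})$ and variance at most $m$. Bernstein's inequality gives $\max_j|D_j|=O_P(\ell N^{-2/r})$.

Next, $S_{1,0}=\sqrt ND_1$, and

$$\mathbb E\sum_jNh(j)^2D_j^2\le C,\qquad\mathbb E\sum_jNh(j)^2(D_j-D_1)^2\le2m\sum_jh(j)^2\min\{1,j/N\}=O(\ell^{-2}).$$

Consequently, the three quantities $\sqrt N|Z_jD_j|$, $\sqrt N|h(j)|D_j^2$ and $\sqrt N|h(j)(D_j-D_1)|$ are $O_P(1/\ell)$, uniformly in $j$.

Divide (2) by $s_j$, and use

$$\frac{1+D_j}{s_j}=1+\alpha D_j+O(D_j^2),\qquad\frac1{s_j}=1+O(|D_j|).$$

Together with (14) and (15), this proves (13).

#### A.7.3 Separating the large samples

Products of large samples need not be small enough for (R1). We isolate them in an independent term, to which (R2) applies.

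Let $K=N^{1/(2r)}$. For each sample $\eta=\eta_a(k)$, let $\iota=\mathbf 1\{|\eta|>K\}$. Set $\eta'=\eta$ if $\iota=0$. If $\iota=1$, draw $\eta'$ independently from the law of $\eta$ given $\iota=0$. Put

$$\mu_K=\mathbb E\eta',\qquad\chi=\eta'-\mu_K,\qquad\psi=\iota\eta+(1-\iota)\mu_K .$$

Then $\eta=\psi+(1-\iota)\chi$. Both $\chi$ and $\psi$ are centered, $|\chi|\le2K$, and $\chi$ is independent of $(\iota,\psi)$. Since $\mathbb E\,\iota|\eta|^r\to0$, we have

$$\mathbb E\iota=o(K^{-r}),\qquad\mu_K=o(K^{1-r}),\qquad\mathbb E\psi^2=o(K^{2-r}),\qquad\mathbb E|\psi|^r=o(1).$$

Also $\mathbb E\chi^2=1+O(K^{-2})$ and $\mathbb E\chi^4\to\mathbb E\eta^4$.

Build $S^\chi$ and $S^\psi$ from the $\chi$'s and the $\psi$'s as $S$ is built from the $\eta$'s, centering the squares at their own means. These two arrays are independent.

*The mixed terms.* For $(a,d)\ne(1,0)$, mark the second factor with a tilde. A summand of $\sqrt N(S-S^\chi-S^\psi)_{a,d}$ equals

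$$\psi(1-\tilde\iota)\tilde\chi+(1-\iota)\chi\tilde\psi-(\iota+\tilde\iota-\iota\tilde\iota)\chi\tilde\chi .$$

With probability tending to one, all the $O(Q)$ variables $\psi$ involved are at most $Q^{1/r}=\sqrt N/K^2$ in modulus. Truncate them at that level. The summands remain centered, because each term contains an independent centered factor $\chi$ or $\tilde\chi$. They have variance $O(K^{-2})$ and are bounded by $C\sqrt N/K$, so Bernstein's inequality applies.

For the entry $(1,0)$, the summand is $2\mu_K(1-\iota)\chi-\iota\chi^2$ minus its mean. Its variance is $O(K^{-2})$, so Chebyshev's inequality applies. A union bound now gives

$$\|S-S^\chi-S^\psi\|_\infty=O_P(\ell/K).$$

*The large terms.* For $(a,d)\ne(1,0)$, Rosenthal's inequality gives

$$\mathbb E|S^\psi_{a,d}|^r=o(K^{r(2-r)})+o(N^{1-r/2})=o(1/Q),$$

uniformly in $(a,d)$. Also $\mathbb E(S^\psi_{1,0})^2\le\mathbb E\psi^4=o(1)$. Hence $\|\mathcal AS^\psi\|_r=o_P(1)$.

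By (13), (R1) and (R2), we will have $X\simeq g$ once we show that $\mathcal AS^\chi\simeq g$.

#### A.7.4 The Gaussian limit

Define a Gaussian array $\Xi$, independent of $S^\chi$, by

$$\Xi_{3,d}=\xi_{d+1},\qquad\Xi_{2,d}=\xi'_d,\qquad\Xi_{1,d}=\xi''_d\ \ (d\ge1),\qquad\Xi_{1,0}=\sqrt{\operatorname{var}(\chi_1^2)}\;\xi''_0 .$$

Since $\operatorname{var}(\chi_1^2)\to m-1$, we have

$$[\mathcal A\Xi]_j=g_j+\epsilon_Nh(j)\xi''_0+O_P\Big(\sqrt\ell\sum_{i>N}|h(i)|\Big)$$

uniformly in $j$, with a deterministic $\epsilon_N\to0$. The second term is negligible by the conditional bound (12), and the third by (R1). Thus $\mathcal A\Xi\simeq g$.

For $t=(a,k)$ with $1\le k\le N$, write $\chi_t=\chi_a(k)$, and let $\mathbb E_t$ integrate over $\chi_t$ alone. Let $P_t$ be the array of those terms of $S^\chi$ whose first factor is $\chi_t$, including the centered square when $a=1$. Let $P'_t$ be the array of all terms that contain $\chi_t$. Then $S^\chi-P'_t$ does not involve $\chi_t$, and

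$$S^\chi=\sum_tP_t,\qquad\mathbb E_tP_t=0,\qquad\|P_t\|_\infty+\|P'_t\|_\infty\le\frac{CK(1+|\chi_t|)}{\sqrt N}.$$

Set $T=\sum_t\mathbb E_t[P_t{P'_t}^{\top}]$. Since $\mathbb E[P_t(S^\chi-P'_t)^\top]=0$, we have $\mathbb ET=\operatorname{cov}S^\chi$. Distinct entries of $S^\chi$ are uncorrelated. Hence $\mathbb ET$ differs from $\operatorname{cov}\Xi$ by $O(K^{-2})$ entrywise.

Each entry of $T$ is a sum of $O(N)$ terms bounded by $CK^2/N$. Each term depends on at most three $\chi$'s, at fixed offsets from $k$. So the entry depends on $O(N)$ variables, and each of them can change it by $O(K^2/N)$. McDiarmid's inequality, a union bound and $K^4\le\sqrt N$ give

$$\mathbb E\max_{\text{entries}}|T-\operatorname{cov}\Xi|\le C\big(K^2\sqrt{\ell/N}+K^{-2}\big)\le C/K.\tag{16}$$

Let $\varphi$ be a smooth function. Suppose that, for each order up to three, the moduli of its partial derivatives sum to at most $M$ at every point. For $0<\theta<1$, put $Y=\sqrt\theta\,S^\chi+\sqrt{1-\theta}\,\Xi$.

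Expand $\nabla\varphi(Y)$ to first order around $Y-\sqrt\theta P'_t$, and integrate over $\chi_t$. The constant term drops out because $\mathbb E_tP_t=0$. Moving the Hessian back to $Y$ gives

$$\mathbb E\langle P_t,\nabla\varphi(Y)\rangle=\sqrt\theta\,\mathbb E\big\langle\mathbb E_t[P_t{P'_t}^{\top}],\nabla^2\varphi(Y)\big\rangle+O(\theta MK^3N^{-3/2}).$$

Gaussian integration by parts gives

$$\mathbb E\langle\Xi,\nabla\varphi(Y)\rangle=\sqrt{1-\theta}\,\mathbb E\langle\operatorname{cov}\Xi,\nabla^2\varphi(Y)\rangle .$$

Summing over the $3N$ indices $t$ and using (16), we find

$$\frac d{d\theta}\mathbb E\varphi(Y)=\frac12\mathbb E\langle T-\operatorname{cov}\Xi,\nabla^2\varphi(Y)\rangle+O(MK^3/\sqrt N)=O(M/K).\tag{17}$$

Fix a smooth $\phi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,r]$ and $0$ on $[r+1,\infty)$. For a rectangle $R=\prod_j[l_j,l'_j]$, let

$$\phi(x)=\phi_0\Big(\ell^{-1}\log\sum_j\big[e^{\ell^2(x_j-l'_j)}+e^{\ell^2(l_j-x_j)}\big]\Big).$$

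Since $2q\le N^r$, we have $\phi=1$ on $R$. Also $\phi=0$ at $\ell_\infty$ distance more than $(r+1)/\ell$ from $R$.

The derivatives of a log-sum-exp function up to order three have absolute sums bounded independently of the dimension. Hence $\varphi=\phi\circ\mathcal A$ is admissible with $M=C\ell^6$. Integrating (17) over $\theta$, and using $\mathcal A\Xi\simeq g$ and (12), we obtain

$$\mathbb P\{\mathcal AS^\chi\in R\}\le\mathbb E\phi(\mathcal A\Xi)+C\ell^6/K\le\mathbb P\{g\in R\}+o(1),$$

uniformly in $R$.

For the reverse inequality, use the function $\phi$ of the rectangle shrunk by $(r+1)/\ell$. If that rectangle is empty, then $\mathbb P\{g\in R\}=o(1)$ by (12). Open or unbounded rectangles are increasing limits of compact ones. Thus $\mathcal AS^\chi\simeq g$, and so $X\simeq g$.

Finally, apply Lemma 2. Outside an event of vanishing probability, $\mathcal E_n$ lies between

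$$\{|\sqrt Nh(j)+X_j|<\sqrt N\tau_j\ \text{ for }n<j\le q\}$$

and the same event with weak inequalities. Since $\sqrt N\tau_j=\gamma w_j/(2\kappa)$, this proves (7). ∎

### A.8 Proof of Corollary 3

In all three parts, $n\to\infty$ and $\tau_n\to0$. By dominated convergence, $b\to(1-\kappa^2)h$ in $\ell_2$. From (6), for $j,l>n$,

$$\operatorname{cov}(g_j,g_l)=\sigma_y^2\mathbf 1\{j=l\}+\sum_i\big[\sigma_u^2h(i)h(i+l-j)+b(i)b(i+l-j)\big]+O\Big(\sum_i|h(i)h(j+l-i)|\Big).$$

Assumption 2 then gives $\operatorname{var}g_j=\sigma_*^2+o(1)$ and $\operatorname{cov}(g_j,g_l)=O(\rho^{|j-l|/2})$, uniformly in $j$ and $l$. By Theorem 3, it suffices to evaluate the Gaussian probability in (7).

*Part (c).* Choose $\lambda\in(\mu,1)$. For a large fixed integer $M$, keep only the lags $n+M,n+2M,\dots$ up to $n+p$. By diagonal dominance, their covariance matrix is eventually at least $\lambda^2\sigma_*^2I$. By (P4) and the monotonicity of the weights, the Gaussian probability is at most

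$$\Big[1-2\Phi\big(-(\mu/\lambda)\sqrt{2\log p}\big)\Big]^{\lfloor p/M\rfloor}\le\exp\big(-p^{1-\mu^2/\lambda^2+o(1)}\big)\to0 .$$

*Part (b).* For $j>n$ we have $\sqrt N|h(j)|<\sigma_y$. Since $\mu<\mu^2$, for large $N$ the $j$-th inequality in (7) fails with probability at most $j^{-\mu}$. The sum of these probabilities over $j>n$ tends to zero.

*Part (a).* Let $\Lambda$ be the maximum in (8). Then $\Lambda\to\infty$ and $\sqrt N|h(j)|\le\Lambda\rho^{j-n-1}$.

Suppose that $\mu>1$, and fix $M$ with $\rho^M\le(\mu-1)/2$. A failure at one of the first $M$ lags after $n$ requires $|g_j|>(\mu-1)\Lambda$, which has vanishing probability. A failure at a later lag requires $|g_j|>(\mu+1)\Lambda/2$. The total probability of such failures is at most

$$2(q-n)^{1-(\mu+1)^2/4+o(1)}\to0 .$$

Suppose that $\mu<1$. Along those $N$ for which the second term in (8) is the maximum, apply part (c) with $p=q-n$. Along the others, the inequality at lag $n+1$ requires $|g_{n+1}|\ge(1-\mu)\Lambda$, which has vanishing probability. ∎
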